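\documentclass[journal]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\mathrm{Tr}}

\begin{document}
\title{Sharp Error Bounds for Fault-Tolerant Control of Linear Quantum Stochastic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A fault acting on a quantum system has to be estimated in real time from a noisy output field. For linear quantum systems with faults of bounded size and rate, Wang and Dong gave a sufficient condition for stability and for a bound on the estimation error. This note determines the best possible bound. For a plant that is stabilizable and detectable from a given homodyne measurement, the least worst-case error of each estimated variable is the value of a convex problem, and stabilizing linear controllers of finite order approach it. Nonlinear controllers gain nothing if the fault bounds hold in mean square, and at most a factor $5/4$ if they hold surely. We also prove a lower bound for arbitrary sampled quantum controllers acting through the fields, including coherent feedback. For fault estimation under mean square bounds, a linear optical scheme comes arbitrarily close to twice this lower bound, and the factor two cannot be reduced.
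\end{abstract}

\textbf{Index Terms---} Linear quantum stochastic system, fault-tolerant control, minimax estimation, coherent feedback.

\section{Introduction}\label{sec:intro}
Feedback is a basic tool of quantum technology, and many optical and optomechanical feedback systems have linear models \cite{WM10}, \cite{JNP08}. These systems are driven by classical equipment, whose drift or malfunction enters the dynamics as a fault signal. Robust observers for uncertain linear quantum systems were designed in \cite{Yama06}. Filters for stochastic faults were derived in \cite{GDP16}, and coherent $H^\infty$ controllers for Markovian jump faults and pump fluctuations in \cite{Liu22}, \cite{Liu23}. Our starting point is the work of Wang and Dong \cite{WD} on additive faults with $|f|\le\alpha$ and $|\dot f|\le\beta$. Their controller uses a homodyne record to estimate $f$ and some commuting plant observables. Their main theorem bounds the estimation error when a certain matrix inequality holds, and the gains are sought through a rank-constrained feasibility problem. This leaves open how small the error can be made, and whether other controllers or detectors would do better.

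Lower bounds have been studied in quantum metrology, beginning with the waveform Cram\'er--Rao bound of \cite{TWC11}. For linear sensors, attainable limits and a gap of up to two from that bound are described in \cite{Miao17}, \cite{Gardner24}, \cite{Ding26}. These three papers treat unbiased estimation at each frequency with a fixed input state, and impose no causality. Recently, Roda-Salichs, Ko{\l}ody\'nski and Calsamiglia \cite{RKC26} bounded the tracking error of arbitrary causal strategies for a signal with a known prior. Their bound requires a local condition on the noise, and they do not give a general matching construction.

Here we treat worst-case causal estimation in closed loop. All results are expressed through one quantity $V$, defined by the trajectories along which a shift of the input noise hides the fault from the output.
\begin{enumerate}
\item For a fixed homodyne measurement, $V$ is exactly the least error of linear controllers, and it is approached for all plant and fault components at once (Theorem~\ref{th:hom}). Only stabilizability and detectability are needed. Nonlinear controllers cannot go below $V$ under mean square fault bounds, or below $4V/5$ under the sure bounds of \cite{WD}.
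\item With $V$ computed for the whole accessible output, no sampled quantum controller acting through the fields can go below $V$ under mean square bounds, or below $3V/7$ under sure bounds. For the fault components of a stabilizable and detectable plant, $2V$ is approached. Under mean square bounds the factor two is optimal, even for a scalar fault (Theorem~\ref{th:quantum}).
\item The condition of \cite{WD} implies the hypotheses of Theorem~\ref{th:hom} and never certifies less than $V$. For a scalar fault and a nondegenerate plant, its bound stays above a positive constant as $\beta\to0$, whereas $V$ is asymptotic to an explicit multiple of $\beta^{2/3}$ (Corollaries~\ref{cor:compare} and~\ref{cor:slow}).
\end{enumerate}

Several ideas are borrowed. Theorem~\ref{th:hom} is a closed-loop, infinite-horizon counterpart of classical minimax estimation. It uses hardest one-dimensional subproblems \cite{Donoho94} and mixed $L^1$--$L^2$ duality \cite{Matasov}. Hidden trajectories are related to undetectable attacks \cite{PDB13}. Reducing an adaptive protocol to a measurement on a fixed state follows \cite{DM14}, \cite{PL17}. Our optical scheme uses a quantum-mechanics-free subsystem \cite{TC12}; a twin sensor in which both copies feel the signal appears in \cite{LYM26}.

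Section~\ref{sec:pre} fixes notation, and Section~\ref{sec:model} describes the plant and the controllers. The main results are proved in Section~\ref{sec:main}. Section~\ref{sec:design} gives a design procedure and an example, and Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries}\label{sec:pre}
\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the $L^p$ norm, and $\langle\cdot\rangle$ for the expectation over quantum and classical randomness. For vector functions $a$ on $[0,\infty)$ and $b$ on $(-\infty,0]$, put
\[
a\star b=\int_0^\infty a(s)^Tb(-s)\,ds .
\]
Let $\mathcal P_N$ consist of the functions $e^{-s}$ times a vector polynomial of degree less than $N$, and let $\mathcal P=\bigcup_N\mathcal P_N$. The space $\mathcal P$ is \emph{total}: if $b\in L^2+L^\infty$ and $a\star b=0$ for all $a\in\mathcal P$, then $b=0$. Indeed, the Laplace transform of $b(-\cdot)$ then vanishes at $1$ together with all its derivatives. By the Hahn--Banach theorem, $\mathcal P$ is dense in $L^1\cap L^2$.

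\subsection{Linear quantum stochastic systems}
A linear quantum system has the form
\[
dx=Ax\,dt+B\,dw,\qquad dy=Cx\,dt+D\,dw,
\]
where $[x,x^T]=2i\Theta$, $[dw,dw^T]=2i\Theta_wdt$ and $[dy,dy^T]=2i\Theta_ydt$. The three commutation matrices are block diagonal with blocks $\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$, and vacuum quadratures have unit variance. Physical realizability \cite{JNP08} means that
\begin{gather}
A\Theta+\Theta A^T+B\Theta_wB^T=0,\nonumber\\
B\Theta_wD^T=-\Theta C^T,\qquad D\Theta_wD^T=\Theta_y.\label{eq:PR}
\end{gather}
The system and the fields then evolve unitarily. The complete output field is $C_0x\,dt+dw$, where $B\Theta_w=-\Theta C_0^T$, and $C=DC_0$. If $DD^T=I$, as in the usual case $D=[I\ \ 0]$, the complete output splits passively into $y$ and a part that is lost.

A homodyne measurement gives a classical record $y_m=Gy$ with $G\Theta_yG^T=0$. The record on $[0,T]$ commutes with any quadrature $c_x^Tx(T)$. For a Gaussian initial state and vacuum inputs, their joint law is that of the same equations driven by a standard Wiener process \cite{WM10}. We denote by $\rho_M$ the vacuum state of $x$ displaced by a classical $N(0,MI)$ vector.

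\section{Model Description and Problem Formulation}\label{sec:model}
Consider a plant satisfying \eqref{eq:PR}, with a classical control $u$ and a fault $f$:
\begin{align}
dx&=Ax\,dt+B\,dw+B_uu\,dt+B_ff\,dt,\nonumber\\
dy&=Cx\,dt+D\,dw.\label{eq:plant}
\end{align}
Here $w$ collects all input fields, including the one that carries the control. Thus $B$ is the matrix $[B_w\ \ B_u]$ of \cite{WD}. Fix $\alpha,\beta>0$. Faults have locally absolutely continuous paths and obey one of the following assumptions.

\begin{assumption}\label{as:1}
The fault is deterministic, with $|f(t)|\le\alpha$ and $|\dot f(t)|\le\beta$ for almost every $t$.
\end{assumption}
\begin{assumption}\label{as:2}
The fault is a random process, independent of the initial states and noises, with $\E|f(t)|^2\le\alpha^2$ and $\E|\dot f(t)|^2\le\beta^2$ for almost every $t$.
\end{assumption}

These define classes $\mathcal F_1\subset\mathcal F_2$, the first being that of \cite{WD}. A \emph{target} $c=(c_x,c_f)$ specifies an observable $\zeta_c=c_x^Tx+c_f^Tf$, for which the controller produces a classical estimate $\hat\zeta_c$. Different targets need not commute. For $j=1,2$, define
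\begin{equation}\label{eq:risk}
R_j(c)=\sup_{\rho}\,\limsup_{T\to\infty}\,\sup_{f\in\mathcal F_j}\big\langle(\zeta_c(T)-\hat\zeta_c(T))^2\big\rangle ,
\end{equation}
where $\rho$ ranges over initial plant states with finite second moments. Clearly $R_1\le R_2$.

\begin{definition}\label{def:hom}
A \emph{homodyne controller} leaves all input noises in vacuum and computes $u$ and the estimates causally from $y_m=Gy$. It may be nonlinear, time-varying and randomized. The loop must be well posed: $u$ is locally integrable, and $u$ and the estimates are fixed nonanticipative measurable functions of an independent random seed and of the record $y_m^0$ of the uncontrolled plant. The controller is \emph{linear} if they are linear functions of $y_m^0$.
\end{definition}

For the second class of controllers, assume $DD^T=I$. Let $\Pi$ be the coordinate projection onto those input fields that must stay in vacuum. The other inputs are called \emph{free}. The case $\Pi=I$ allows arbitrary detectors but only classical feedback.

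\begin{definition}\label{def:quantum}
A \emph{quantum controller} has a step $\delta>0$ and a quantum memory, initially independent of the plant. At each time $j\delta$ it applies an arbitrary quantum instrument to its memory and to the segment of $y$ emitted during the last step. The instrument returns the new memory and the next segment of the free inputs, possibly entangled. The classical outcomes obtained so far determine $u$ and the estimates during the next step.
\end{definition}

This includes photon counting, adaptive detection, non-Gaussian probes, and coherent feedback with arbitrarily small delay. It excludes direct Hamiltonian coupling between the memory and the plant.

\begin{definition}\label{def:hidden}
Let $G$ be any real matrix of compatible size. A triple $(\chi,g,\phi)$ of real functions on $(-\infty,0]$ is \emph{$(G,\Pi)$-hidden} if $\chi$ is bounded, $g=\Pi g\in L^2$, $\phi$ is bounded and Lipschitz, and
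\begin{equation}\label{eq:hidden}
\dot\chi=A\chi+Bg+B_f\phi,\qquad G(C\chi+Dg)=0 .
\end{equation}
Put $|\phi|_*=\max\{\|\phi\|_\infty/\alpha,\|\dot\phi\|_\infty/\beta\}$ and
\begin{equation}\label{eq:V}
V_{G,\Pi}(c)=\sup\big(c_x^T\chi(0)+c_f^T\phi(0)\big)^2 ,
\end{equation}
where the supremum is over hidden triples satisfying $\|g\|_2^2+|\phi|_*^2\le1$.
\end{definition}

We will use the following estimator-based controller, started from zero:
\begin{align}
d\bar x&=(A\bar x+B_uu)\,dt+L\,d\nu,\quad d\nu=dy_m-GC\bar x\,dt,\nonumber\\
d\eta_0&=-\eta_0\,dt+d\nu,\nonumber\\
d\eta_j&=(\eta_{j-1}-\eta_j)\,dt,\qquad 1\le j<N,\nonumber\\
\hat\zeta_c&=c_x^T\bar x+\sum_{j<N}k_j^T\eta_j,\qquad u=K_x\bar x+K_\eta\eta.\label{eq:controller}
\end{align}
The sum equals $\int_0^tk(t-s)^Td\nu(s)$ with $k(s)=e^{-s}\sum_jk_js^j/j!\in\mathcal P_N$. Each target has its own kernel $k$.

Put $A_L=A-LGC$ and $B_L=B-LGD$. Given $k$ and an auxiliary function $\ell\in\mathcal P$ with $\ell(0)=c_f$, define
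\begin{gather}
\dot\psi=A_L^T\psi-C^TG^Tk,\qquad\psi(0)=c_x,\nonumber\\
\sigma=B_L^T\psi-D^TG^Tk,\qquad\mu=B_f^T\psi-\dot\ell,\nonumber\\
\mathcal J(k,\ell)=\|\Pi\sigma\|_2^2+\big(\alpha\|\mu\|_1+\beta\|\ell\|_1\big)^2.\label{eq:J}
\end{gather}
If $A_L$ is Hurwitz, these functions decay exponentially, and $\mathcal J$ is finite and convex.

\section{Main Results}\label{sec:main}
Three lemmas prepare for Theorems~\ref{th:hom} and~\ref{th:quantum}. The first identifies $V$ with the value of a design problem.

\begin{lemma}\label{lem:dual}
If $A_L$ is Hurwitz, then
\[
V_{G,\Pi}(c)=\inf\{\mathcal J(k,\ell):k,\ell\in\mathcal P,\ \ell(0)=c_f\}.
\]
\end{lemma}
\emph{Proof}: Take $g=\Pi g\in L^2$ and $\phi,h\in L^\infty$ on $(-\infty,0]$. Let $\chi$ be the unique bounded solution of $\dot\chi=A_L\chi+B_Lg+B_f\phi$, and put $o=G(C\chi+Dg)$. Integrating the derivative of $\psi(s)^T\chi(-s)$ gives
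\[
c_x^T\chi(0)=k\star o+\sigma\star g+(B_f^T\psi)\star\phi .
\]
Therefore
\begin{multline}\label{eq:pairing}
(\Pi\sigma)\star g+\mu\star\phi+\ell\star h\\
=c_x^T\chi(0)-k\star o+\ell\star h-\dot\ell\star\phi .
\end{multline}
The equations \eqref{eq:hidden} are equivalent to the above equation for $\chi$ together with $o=0$. For a hidden triple and $h=\dot\phi$, the right side of \eqref{eq:pairing} is $c_x^T\chi(0)+c_f^T\phi(0)$. The H\"older and Cauchy--Schwarz inequalities now give $V_{G,\Pi}(c)\le\mathcal J(k,\ell)$.

Conversely, the triples $(\Pi\sigma,\mu,\ell)$ form an affine subspace of $\Pi L^2\times L^1\times L^1$. Give this Banach space the norm whose square appears in \eqref{eq:J}. The subspace has distance $d=(\inf\mathcal J)^{1/2}$ from zero. By the Hahn--Banach theorem, there is $(g,\phi,h)$ with
\[
\|g\|_2^2+\max\{\|\phi\|_\infty/\alpha,\|h\|_\infty/\beta\}^2\le1
\]
for which \eqref{eq:pairing} equals $d$ for all admissible $k,\ell$. Varying $k$ gives $o=0$ by totality. Varying $\ell$ gives $l\star h=\dot l\star\phi$ for every $l\in\mathcal P$ with $l(0)=0$.

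Let $\varphi$ be the bounded solution of $\dot\varphi=-\varphi+\phi+h$. Integration by parts gives $l\star\dot\varphi=\dot l\star\varphi$, and subtraction yields $(l+\dot l)\star(\phi-\varphi)=0$. The functions $l+\dot l$ fill $\mathcal P$. Hence $\phi=\varphi$ almost everywhere, and $h=\dot\varphi$. So $(\chi,g,\varphi)$ is hidden and has value $d^2$ in \eqref{eq:V}. \hfill$\blacksquare$

For $\gamma\ge0$, let $|\theta\rangle_\gamma$ be the coherent state of one mode with $\langle q\rangle+i\langle p\rangle=\gamma\theta$. Parts (a), (c) and (d) of the next lemma are known; see \cite{TWC11}, \cite{DLM90} and \cite{YL73}, respectively.

\begin{lemma}\label{lem:scalar}
Let $r>0$, and let $\hat\theta$ be the outcome of any measurement on $|\theta\rangle_\gamma$. In (a)--(c), $\theta$ is real.

(a) If $\theta\sim N(0,r^{-2})$, then $\E(\hat\theta-\theta)^2\ge(r^2+\gamma^2)^{-1}$.

(b) $\sup_{|\theta|\le1/r}\E_\theta(\hat\theta-\theta)^2\ge\frac37(r^2+\gamma^2)^{-1}$.

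(c) If $\hat\theta$ is a randomized function of $q\sim N(\gamma\theta,1)$, then (b) holds with $\frac45$ in place of $\frac37$.

(d) If $\theta$ has independent $N(0,r^{-2})$ real and imaginary parts, then $\E|\hat\theta-\theta|^2\ge4/(2r^2+\gamma^2)$.
\end{lemma}
\emph{Proof}: The case $\gamma=0$ is trivial. For real $\theta$, the quantum Fisher information is $\gamma^2$. The Bayesian quantum Cram\'er--Rao inequality \cite{TWC11}, \cite{YL73} therefore bounds the Bayes risk below by $(I_0+\gamma^2)^{-1}$ for an absolutely continuous prior density with Fisher information $I_0$. This gives (a).

For (b), put $\tau=\gamma/r$. The density $r\cos^2(\pi r\theta/2)$ on $[-1/r,1/r]$ has $I_0=\pi^2r^2$. If $\tau^2\ge6$, it gives the constant $7/(6+\pi^2)>3/7$. Otherwise take $\theta=\pm t$ with equal probabilities, and let $p_\pm$ be the outcome densities. By Cauchy--Schwarz and monotonicity of fidelity, the Bayes risk is at least
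\[
t^2\!\int\frac{2p_+p_-}{p_++p_-}\ge t^2\Big(\int\sqrt{p_+p_-}\Big)^2\ge t^2e^{-\gamma^2t^2}.
\]
For $\tau\le1$, the choice $t=1/r$ gives the constant $(1+\tau^2)e^{-\tau^2}\ge2/e$. For $1\le\tau^2\le6$, the choice $t=1/\gamma$ gives $(1+\tau^{-2})/e\ge7/(6e)>3/7$.

For a bounded normal mean, the linear minimax risk is at most $5/4$ times the minimax risk \cite{DLM90}. Here the former is $(r^2+\gamma^2)^{-1}$, which proves (c).

For (d), put $z=\gamma\theta/2$, $\hat z=\gamma\hat\theta/2$ and $m=\E|z|^2=\gamma^2/(2r^2)$. The average state $\rho$ is thermal. With $\mathsf a=(q+ip)/2$, we have
\[
\E\big[z\,|\theta\rangle\langle\theta|\big]=\mathsf a\rho=\tfrac{m}{m+1}\rho\,\mathsf a,\qquad\Tr(\rho\,\mathsf a\mathsf a^\dagger)=m+1 .
\]
Cauchy--Schwarz gives $|\E\,\hat z^*z|\le m(m+1)^{-1/2}(\E|\hat z|^2)^{1/2}$. Hence $\E|\hat z-z|^2\ge m/(m+1)$, which is (d). \hfill$\blacksquare$

The third lemma shows that feedback cannot reveal a hidden fault. Write $\phi_T(t)=\phi(t-T)$ and $g_T(t)=g(t-T)$ on $[0,T]$, and keep $\phi_T$ constant after time $T$.

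\begin{lemma}\label{lem:mask}
Fix either a homodyne controller and a $(G,I)$-hidden triple, or a quantum controller and an $(I,\Pi)$-hidden triple. Let the initial state be $\rho_M$, and let $T,M>0$.

(a) Under the fault $\phi_T$, consider the joint law of the estimates up to time $T$ and of $c_x^T(x(T)-\chi(0))$. It equals the joint law of the estimates and of $c_x^Tx(T)$ when there is no fault, the initial state is displaced by $-\chi(-T)$, and the vacuum inputs are displaced by $-g_T$.

(b) Suppose $a=c_x^T\chi(0)+c_f^T\phi(0)\ne0$, and put $\gamma^2=\|g\|_2^2+\|\chi\|_\infty^2/M$. There is a measurement on $|\theta\rangle_\gamma$ such that, for every real $\theta$, the error at time $T$ under the fault $\theta\phi_T$ has the law of $a(\theta-\hat\theta)$. In the homodyne case, $\hat\theta$ is a randomized function of $q$.
\end{lemma}
\emph{Proof}: (a) In the homodyne case, use the classical Gaussian model with the same underlying noise in both experiments. By \eqref{eq:hidden}, the uncontrolled states differ by $\chi(t-T)$ and the uncontrolled records agree. Hence the controls and the estimates agree.

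In the quantum case, let $[t,t']$ be one step, or the final partial step. Given the earlier outcomes, $u$ is a fixed function on it. Let $U_f$ be the unitary evolution of the plant and the fields on this interval under the fault $f$. Let $W(\cdot,\cdot)$ be the Weyl operator that displaces the plant and this field segment. Up to a phase,
\[
U_{\phi_T}\,W(\chi(t-T),g_T)=W(\chi(t'-T),o_T)\,U_0 ,
\]
where $o=C_0\chi+g$ and $o_T=o(\cdot-T)$. Indeed, by \eqref{eq:hidden} both sides induce the same affine map of the canonical variables, which act irreducibly.

Since $g=\Pi g$, no free input is displaced. Since $Do=0$, only the lost outputs are displaced, and they are traced out. A displacement of the plant commutes with the controller's instruments. By induction over the steps, the joint states of plant, memory and outcomes in the two experiments differ only by the plant displacement $\chi(t-T)$.

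(b) Apply (a) to $\theta(\chi,g,\phi)$. In the fault-free experiment, put $\hat\theta=(\hat\zeta_c(T)-c_x^Tx(T))/a$. The original error then has the law of $a(\theta-\hat\theta)$. The fault-free experiment depends on $\theta$ only through the field displacement $-\theta g_T$ and the classical initial displacement $X\sim N(-\theta\chi(-T),MI)$.

In the homodyne case, these data form a Gaussian shift family with Fisher information at most $\gamma^2$. By sufficiency they can be generated from $q$. In the quantum case, $X/\sqrt M$ can be generated by homodyning auxiliary modes with means $-\theta\chi(-T)/\sqrt M$. These modes and the inputs are in a coherent state whose displacement is $\theta$ times a fixed vector of norm at most $\gamma$. It is obtained from $|\theta\rangle_\gamma$ and vacuum by a fixed passive transformation. \hfill$\blacksquare$

The first theorem concerns the measurement scheme of \cite{WD}. Its two hypotheses are necessary for any finite-order time-invariant linear controller to give a Hurwitz closed loop.

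\begin{theorem}\label{th:hom}
Let $G$ be a homodyne measurement. Suppose that $(A,B_u)$ is stabilizable and $(A,GC)$ is detectable. Write $V=V_{G,I}$, and fix targets $c_1,\dots,c_d$.

(a) For every $\varepsilon>0$, there is a controller \eqref{eq:controller} such that
\[
R_1(c_j)\le R_2(c_j)\le V(c_j)+\varepsilon,\qquad j=1,\dots,d.
\]
Its closed loop is Hurwitz. For each initial state, all second moments are bounded uniformly in $t$ and $f\in\mathcal F_2$.

(b) Every homodyne controller satisfies $R_2(c)\ge V(c)$ and $R_1(c)\ge\frac45V(c)$ for every target $c$. Every linear one satisfies $R_1(c)\ge V(c)$.

(c) Define the total error by \eqref{eq:risk} with the class $\mathcal F_2$ and the sum of the $d$ squared errors. Its infimum over all homodyne controllers equals its infimum over controllers \eqref{eq:controller} with Hurwitz closed loop, and is at most $\sum_jV(c_j)$.
\end{theorem}
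\emph{Proof}: (a) Choose $L$ and $K_x$ so that $A_L$ and $A+B_uK_x$ are Hurwitz, and take any $K_\eta$. The error $\tilde x=x-\bar x$ obeys
\begin{align*}
d\tilde x&=A_L\tilde x\,dt+B_L\,dw+B_ff\,dt,\\
d\nu&=GC\tilde x\,dt+GD\,dw .
\end{align*}
In the coordinates $(\tilde x,\eta,\bar x)$, the closed loop is block triangular with Hurwitz diagonal blocks. This proves the stability claims.

Integrating the differential of $\psi(t-s)^T\tilde x(s)$ gives
\begin{equation}\label{eq:error}
\zeta_c(t)-\hat\zeta_c(t)=\psi(t)^Tx(0)+\!\int_0^t\!\sigma(t-s)^Tdw(s)+b(t),
\end{equation}
where
\begin{align*}
b(t)&=c_f^Tf(t)+\int_0^t\psi(s)^TB_ff(t-s)\,ds\\
&=\ell(t)^Tf(0)+\int_0^t\!\big[\mu(s)^Tf(t-s)+\ell(s)^T\dot f(t-s)\big]ds .
\end{align*}
By Minkowski's inequality, for $f\in\mathcal F_2$,
\[
(\E\,b(t)^2)^{1/2}\le\alpha|\ell(t)|+\alpha\|\mu\|_1+\beta\|\ell\|_1 .
\]
The noise integral in \eqref{eq:error} is centered, is independent of $f$, and has variance at most $\|\sigma\|_2^2$. Since $\psi(t)$ and $\ell(t)$ tend to zero, $R_2(c)\le\mathcal J(k,\ell)$. Apply Lemma~\ref{lem:dual} to each target and take a common $N$.

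(b) Take a hidden triple admissible in \eqref{eq:V} with $a\ne0$, and let $r>|\phi|_*$. If $\theta\sim N(0,r^{-2})$, then $\theta\phi_T\in\mathcal F_2$. By Lemmas~\ref{lem:mask}(b) and~\ref{lem:scalar}(a), at every time $T$ the worst-case error from $\rho_M$ is at least
\begin{equation}\label{eq:lower}
\frac{a^2}{r^2+\|g\|_2^2+\|\chi\|_\infty^2/M}.
\end{equation}
Letting $M\to\infty$ and $r\downarrow|\phi|_*$ gives $R_2(c)\ge a^2$, so $R_2(c)\ge V(c)$. For $|\theta|\le1/r$ we have $\theta\phi_T\in\mathcal F_1$, and Lemma~\ref{lem:scalar}(c) gives $R_1(c)\ge\frac45V(c)$ in the same way.

For a linear controller, the mean square error is a quadratic polynomial in $\theta$. Its Gaussian average therefore equals its average over $\theta=\pm1/r$. So \eqref{eq:lower} also holds over $\mathcal F_1$.

(c) Let $\mathcal S$ be the set of kernels $S(t,t')=\E f(t)f(t')^T$ of processes on $(-\infty,0]$ with
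\[
\E|f(t)|^2\le\alpha^2,\qquad\E|f(t)-f(t')|^2\le\beta^2(t-t')^2 .
\]
This set is convex. By the Arzel\`a--Ascoli theorem, it is compact for locally uniform convergence. Each of its elements is the covariance of a centered Gaussian process satisfying Assumption~\ref{as:2}, because a Lipschitz curve in a Hilbert space is the integral of its derivative.

For a tuple $\mathbf k$ of kernels in $L^1\cap L^2$, one per target, put
\[
\mathcal E(\mathbf k,S)=\sum_{\text{targets}}\Big\{\|\sigma\|_2^2+\E\big[c_f^Tf(0)+(B_f^T\psi)\star f\big]^2\Big\}.
\]
This is convex and continuous in $\mathbf k$, and affine and continuous in $S$. The minimax theorem \cite{Sion58} gives $S_*\in\mathcal S$ with
\[
E_*:=\inf_{\mathbf k\in\mathcal P^d}\max_{S\in\mathcal S}\mathcal E(\mathbf k,S)=\inf_{\mathbf k\in\mathcal P^d}\mathcal E(\mathbf k,S_*).
\]
By density, the last infimum may be taken over $L^1\cap L^2$. Extending a fault to negative times by $f(0)$, we see from \eqref{eq:error} that the total error of \eqref{eq:controller} is at most $\max_S\mathcal E(\mathbf k,S)$. It remains to show that no homodyne controller goes below $E_*$.

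Use the initial state $\rho_M$ and the Gaussian fault with covariance $S_*$, shifted to end at $T$. The effect of $u$ on each target is a known function of $y_m^0$ and the seed, so we may take $u=0$. Each target is then jointly Gaussian with the record, and $y_m^0$ and $\nu$ have the same closed linear span on $[0,T]$. The least error for a target is thus the infimum of the mean square of \eqref{eq:error} over $k\in L^2[0,T]$. That mean square is
\begin{equation}\label{eq:finite}
(M+1)|\psi(T)|^2+\int_0^T|\sigma|^2ds+\E\,b(T)^2 .
\end{equation}
Extend $k$ by zero. For $s>T$ we have $\psi(s)=e^{A_L^T(s-T)}\psi(T)$. Hence both $\int_T^\infty|\sigma|^2ds$ and $(\alpha\int_T^\infty|B_f^T\psi|\,ds)^2$ are at most $C_1|\psi(T)|^2$, with $C_1$ independent of $k$ and $T$.

If $M\ge C_1(2+1/\varepsilon)$, the corresponding term of $\mathcal E(\mathbf k,S_*)$ is therefore at most $1+\varepsilon$ times \eqref{eq:finite}. The total error is thus at least $E_*/(1+\varepsilon)$ for every $\varepsilon>0$. Finally, $E_*\le\sum_jV(c_j)$ follows from (a). \hfill$\blacksquare$

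We now let the detector and the probe light be arbitrary. The quantity $V_{I,\Pi}$ treats all quadratures of $y$ as if they could be read together. The next theorem shows that, for fault estimation under Assumption~\ref{as:2}, their failure to commute costs exactly a factor of two in the worst case.

\begin{theorem}\label{th:quantum}
Suppose that $DD^T=I$, and write $V=V_{I,\Pi}$.

(a) Every quantum controller satisfies $R_2(c)\ge V(c)$ and $R_1(c)\ge\frac37V(c)$ for every target $c$.

(b) Suppose that $(A,B_u)$ is stabilizable and $(A,C)$ is detectable. Let $c_1,\dots,c_d$ be targets with $c_x=0$, and let $\varepsilon>0$. There is a quantum controller that keeps the second moments of the plant bounded and satisfies
\[
R_1(c_j)\le R_2(c_j)\le2V(c_j)+\varepsilon,\qquad j=1,\dots,d .
\]
It consists of finitely many linear quantum components, homodyne detectors and a finite-order linear filter.

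(c) For every $\varepsilon\in(0,1)$, there are $\alpha,\beta$ and a plant with Hurwitz $A$, $\Pi=I$ and a scalar fault, such that every quantum controller has $R_2(c)\ge(2-\varepsilon)V(c)>0$ for the target $\zeta_c=f$.
\end{theorem}
\emph{Proof}: (a) Repeat the argument leading to \eqref{eq:lower} with an $(I,\Pi)$-hidden triple, using Lemma~\ref{lem:scalar}(a) and (b).

(b) \emph{The twin.} The controller contains a fault-free system
\[
dx'=Ax'dt+B\,dw'+B_uu'dt,\qquad dy'=Cx'dt+D\,dw',
\]
with commutation matrices $-\Theta,-\Theta_w,-\Theta_y$. It is physically realizable, since \eqref{eq:PR} is invariant under this change, and reversing the sign of every $p$ quadrature restores the standard form. The fields $\Pi w'$ are in vacuum.

\emph{The inputs.} Let $v$ and $v'$ be the free parts of $w$ and $w'$, let $\Theta_v$ be the commutation matrix of $v$, and put $v_\pm=(v\pm v')/\sqrt2$. Then $v_+$ and $\Theta_vv_-$ are the $q$ and $p$ quadratures of a set of fields, from which $v$ and $v'$ arise by a passive transformation. Generate each of these fields by an independent vacuum-driven parametric oscillator with matrices
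\[
A_o=-\mathrm{diag}(\omega_0,1),\quad C_o=-B_o=\sqrt{\omega_0+1}\,I,\quad D_o=I,
\]
where $\omega_0\ge1$. These satisfy \eqref{eq:PR}. The transfer function of the $q$ quadrature is $H_o(s)=(s-1)/(s+\omega_0)$.

\emph{The measurement.} Similarly, with $y_\pm=(y\pm y')/\sqrt2$, the vectors $y_+$ and $\Theta_yy_-$ are conjugate quadratures. Take further vacuum fields with quadratures $n_q,n_p$ and a number $\epsilon>0$. Measure the commuting signals
\[
y^{(1)}=y_++\epsilon n_q,\qquad y^{(2)}=\epsilon\Theta_yy_--n_p .
\]
They contain both $C(x+x')$ and $C(x-x')$, and the parametric oscillators are autonomous and stable. The whole network is therefore detectable from these signals, and it is stabilizable by $(u,u')$. Choose a stabilizing observer-based feedback.

\emph{The estimate.} The sum $x+x'$ obeys the state equation of \eqref{eq:plant} with noise $w+w'$, control $u+u'$ and the same fault. Its output is observed as
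\[
\sqrt2\,dy^{(1)}=C(x+x')\,dt+D(dw+dw')+\sqrt2\,\epsilon\,dn_q .
\]
Apply the estimator in \eqref{eq:controller} to this classical signal, with $G=I$, control $u+u'$ and $A_L$ Hurwitz. As $c_x=0$, the error is given by \eqref{eq:error} with $x+x'$ and $w+w'$ in place of $x$ and $w$, plus a noise integral against $n_q$ with kernel $-\sqrt2\,\epsilon(L^T\psi+k)$. It does not depend on the controls. Thus
\begin{align*}
R_2(c)\le{}&2\|\Pi\sigma\|_2^2+(\alpha\|\mu\|_1+\beta\|\ell\|_1)^2\\
&+\frac1\pi\int_{\mathbb R}|H_o(i\omega)|^2\,|(I-\Pi)\hat\sigma(\omega)|^2d\omega\\
&+2\epsilon^2\|L^T\psi+k\|_2^2 ,
\end{align*}
where $\hat\sigma$ is the Fourier transform of $\sigma$. The first line is at most $2\mathcal J(k,\ell)$, which Lemma~\ref{lem:dual} makes arbitrarily close to $2V(c)$. Once the kernels are fixed for all targets, the second line tends to zero as $\omega_0\to\infty$, by dominated convergence. The third tends to zero with $\epsilon$.

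\emph{Sampling.} Hold the controls and estimates constant on steps of length $\delta$, and feed the held controls to the observers. The scheme then has the form of Definition~\ref{def:quantum}. The estimation errors at the grid points are unchanged, and between them the root mean square error grows by at most $|c_f|\beta\delta$. At the grid points, the network state has transition matrix $I+\delta A_{\rm cl}+O(\delta^2)$ with $A_{\rm cl}$ Hurwitz, and its forcing is bounded in mean square. A small $\delta$ completes the proof of (b).

(c) Identify a pair of quadratures with $q+ip$. Consider three cavities in cascade, with $y_0=w$ and $y=y_3$:
\begin{align*}
dx_j&=-x_j\,dt-\sqrt2\,dy_{j-1}+b_jf\,dt,\\
dy_j&=\sqrt2\,x_j\,dt+dy_{j-1},\qquad b_j\in\mathbb C .
\end{align*}
Any control term $B_uu$ may be added. The transfer function from $w$ to $y$ is the all-pass function $H_w=(s-1)^3/(s+1)^3$. The one from $f$ to $y$ is $\sqrt2\sum_jb_j(s-1)^{3-j}(s+1)^{j-1}/(s+1)^3$, whose numerator can be any complex quadratic. For small $\lambda>0$, choose
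\[
H_f(s)=\frac{(s+\lambda-i)(s-\lambda+i)}{(s+1)^3},\qquad\alpha=\beta=\lambda^{-3/5}.
\]

We first bound $V$ from above. A hidden triple satisfies $H_wg+H_f\phi=0$, where transfer functions act by causal convolution. Put
\[
F(s)=(1+\lambda^{1/6}s)^{-3},\qquad Q(s)=\frac{F(s)(s+1)^3}{s+\lambda-i}.
\]
Since $\phi$ is real, $F\phi=\mathrm{Im}(QH_f\phi)=-\mathrm{Im}(QH_wg)$. Hence $|(F\phi)(0)|\le\|Q\|_{H^2}\|g\|_2$. The impulse response of $F$ is a probability density with mean $3\lambda^{1/6}$, so $|\phi(0)-(F\phi)(0)|\le3\lambda^{1/6}\beta|\phi|_*$. Also,
\[
\|Q\|_{H^2}^2=\frac1{2\pi}\int_{\mathbb R}\frac{(1+\omega^2)^3\,d\omega}{(1+\lambda^{1/3}\omega^2)^3(\lambda^2+(\omega-1)^2)} .
\]
The range $|\omega|\le2$ contributes $(4+o(1))/\lambda$, since the Poisson kernel concentrates at $\omega=1$. The rest contributes $O(\lambda^{-5/6})$. Therefore
\begin{equation}\label{eq:Vup}
V(c)\le\|Q\|_{H^2}^2+9\lambda^{-13/15}=(4+o(1))/\lambda .
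\end{equation}

We next bound $R_2$ from below. Since $H_f(\lambda-i)=0$, every $\theta\in\mathbb C$ gives a hidden triple with
\[
\phi(t)=\mathrm{Re}\big(\theta e^{(\lambda+i)t}\big),\quad g(t)=-\frac\theta2\,\frac{H_f(\lambda+i)}{H_w(\lambda+i)}\,e^{(\lambda+i)t}.
\]
The function $g$ is complex linear in $\theta$, and $\|g\|_2=\gamma|\theta|$ with $\gamma^2=(1+o(1))\lambda/4$. The input displaced by $-g_T$ can thus be prepared from $|\theta\rangle_\gamma$. Give $\theta$ the prior of Lemma~\ref{lem:scalar}(d) with $r^2=2/\beta^2=o(\lambda)$. Then $\phi_T\in\mathcal F_2$ for $\lambda\le1$. Moreover,
\[
\phi(0)=\mathrm{Re}\,\theta,\qquad\phi(-\pi/2)=e^{-\lambda\pi/2}\,\mathrm{Im}\,\theta .
\]
So $\hat\theta=\hat\zeta_c(T)+ie^{\lambda\pi/2}\hat\zeta_c(T-\pi/2)$ is an estimate of $\theta$.

Apply Lemma~\ref{lem:mask}(a) with $M=1$. The vector $\chi(-T)$ is real linear in $\theta$, and $|\chi(-T)|\le\delta_T|\theta|$ with $\delta_T\to0$ as $T\to\infty$. The displaced initial state can therefore be prepared from a classical observation $N(\delta_T\theta,I_2)$. Given this observation, $\theta$ is isotropic Gaussian with precision $r^2+\delta_T^2$, and its known mean can be removed by a displacement. Lemma~\ref{lem:scalar}(d) and $T\to\infty$ give
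\[
(1+e^{\lambda\pi})R_2(c)\ge\frac4{2r^2+\gamma^2}=\frac{16+o(1)}\lambda .
\]
Thus $R_2(c)\ge(8+o(1))/\lambda$, uniformly over controllers. Comparison with \eqref{eq:Vup} proves (c). \hfill$\blacksquare$

We now compare Theorem~\ref{th:hom} with \cite[Theorem~2]{WD}. There, a vector $\xi$ of commuting plant components and all fault components is estimated by the state $\hat\xi$ of a linear controller driven by $y_m$. With $e=\xi-\hat\xi$ and $z=(x,e)$, the closed loop is
\[
dz=(\bar Az+\bar B_ff+\bar B_h\dot f)\,dt+\bar B_w\,dw .
\]
The error is bounded by $\Tr(Y_2)$, where $Y_2$ is the $e$ block of a matrix $P>0$ satisfying
\begin{equation}\label{eq:WD}
\bar AP+P\bar A^T+4P+\bar B\bar B^T\le0
\end{equation}
with $\bar B=[\sqrt2\alpha\bar B_f\ \ \sqrt2\beta\bar B_h\ \ \bar B_w]$.

For a scalar fault, let $\kappa_{G,\Pi}$ be the least value of $|g_0|^2$ over vectors $\chi_0$ and $g_0=\Pi g_0$ with
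\begin{equation}\label{eq:static}
A\chi_0+Bg_0+B_f=0,\qquad G(C\chi_0+Dg_0)=0 .
\end{equation}
Put $\kappa_{G,\Pi}=\infty$ if there is no solution.

\begin{corollary}\label{cor:compare}
If \eqref{eq:WD} holds with $P>0$, then the hypotheses of Theorem~\ref{th:hom} hold. The targets $c_j$ that form $\xi$ satisfy $V_{G,I}(c_j)\le(Y_2)_{jj}$. If the fault is scalar, then for every $\beta$,
\begin{equation}\label{eq:floor}
\Tr(Y_2)\ge\frac{8\alpha^2}{1+2\kappa_{G,I}\alpha^2}.
\end{equation}
\end{corollary}
\emph{Proof}: By \eqref{eq:WD}, $\bar A$ is Hurwitz. It is similar to the closed-loop matrix in the variables $(x,\hat\xi)$, so the plant is stabilizable and detectable.

Along a solution of \eqref{eq:hidden} the record vanishes, and we may take $\hat\xi=0$. This gives a solution of $\dot z=\bar Az+\bar Bv$ with $e=\xi$ and $v=(\phi/(\sqrt2\alpha),\dot\phi/(\sqrt2\beta),g)$. For $Z=z^TP^{-1}z$, inequality \eqref{eq:WD} gives $\dot Z\le-4Z+|v|^2$. If $z$ is bounded, it follows that
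\[
\frac{e_j(0)^2}{(Y_2)_{jj}}\le Z(0)\le\int_{-\infty}^0e^{4t}|v(t)|^2dt .
\]
For a triple admissible in \eqref{eq:V}, the integral is at most one. For the constant solution $(\chi_0,g_0,1)$, the fault component of $e$ is $1$ and the integral is $(\kappa_{G,I}+1/(2\alpha^2))/4$. This gives \eqref{eq:floor}. \hfill$\blacksquare$

\begin{corollary}\label{cor:slow}
Let the fault be scalar, let $\zeta_c=f$, and let $(A,GC)$ be detectable. Suppose that $\left[\begin{smallmatrix}A&B\Pi\\GC&GD\Pi\end{smallmatrix}\right]$ has full row rank and that $\kappa=\kappa_{G,\Pi}>0$. Then, for fixed $\alpha$ and $\beta\to0$,
\begin{equation}\label{eq:slow}
V_{G,\Pi}(c)=(1+o(1))\Big(\frac{4\beta^2}{3\kappa^2}\Big)^{1/3}.
\end{equation}
If these hypotheses hold with $G=I$, $\Pi=I$ and $A$ Hurwitz, then $V_{G_0,I}(c)/V_{I,I}(c)\to1$ for some row vector $G_0$, that is, for a single homodyne detector.
\end{corollary}
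\emph{Proof}: Put $\tau=(6/(\kappa\beta^2))^{1/3}$, so that the leading term in \eqref{eq:slow} is $\beta^2\tau^2/3$. At a minimizer of \eqref{eq:static}, there are Lagrange multipliers $\psi_0,k_0$ with
\[
A^T\psi_0=C^TG^Tk_0,\qquad\Pi(B^T\psi_0-D^TG^Tk_0)=g_0/\kappa .
\]
Then \eqref{eq:static} gives $\psi_0^TB_f=-1$, so every hidden triple satisfies
\begin{equation}\label{eq:identity}
\phi=g_0^Tg/\kappa-\psi_0^T\dot\chi .
\end{equation}
Average this against the density $2(t+\tau)/\tau^2$ on $[-\tau,0]$, which has mean $-\tau/3$ and squared $L^2$ norm $4/(3\tau)$. On the triples admissible in \eqref{eq:V}, $\|\chi\|_\infty$ is bounded independently of $\beta$, since $\dot\chi=A_L\chi+B_Lg+B_f\phi$ with $A_L$ Hurwitz. Integrating the last term of \eqref{eq:identity} by parts, we obtain
\[
|\phi(0)|\le\Big(\frac{\beta^2\tau^2}9+\frac4{3\kappa\tau}\Big)^{1/2}+O(1/\tau)=(1+o(1))\frac{\beta\tau}{\sqrt3}.
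\]

For the converse, let $\Lambda$ be the convolution of $(1-|t|)_+$ with a Fej\'er kernel. It is even, band-limited, $1$-Lipschitz and bounded by one. Also $\int_{-\infty}^0\Lambda^2dt\le1/3$, and $\Lambda(0)$ can be made arbitrarily close to one. Put $\phi(t)=\beta\tau\Lambda(t/\tau)$, so that $|\phi|_*\le1$ for small $\beta$.

By the rank condition, \eqref{eq:static} with $A-i\omega I$ in place of $A$ has a continuous, conjugate-symmetric family of solutions near $\omega=0$ passing through $(\chi_0,g_0)$. For large $\tau$, apply this family to $\phi$ as a Fourier multiplier. This gives a hidden triple with $\|g-g_0\phi\|_2=o(1)$, and hence $\|g\|_2^2\le2+o(1)$. Therefore $V_{G,\Pi}(c)\ge\beta^2\tau^2\Lambda(0)^2/(3+o(1))$, which proves \eqref{eq:slow}.

For the last claim, take $G_0=k_0^T$. Identity \eqref{eq:identity} uses only the output equation $G_0(C\chi+Dg)=0$, and we may take $L=0$. So the upper bound holds for $V_{G_0,I}$, which is at least $V_{I,I}$. \hfill$\blacksquare$

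The next section addresses the following design task.

\textbf{Problem 1}: Given a plant satisfying the hypotheses of Theorem~\ref{th:hom}, targets $c_j$ and tolerances $\bar\gamma_j$, find a homodyne controller with Hurwitz closed loop and $R_2(c_j)\le\bar\gamma_j$ for all $j$.

\section{Estimator-Based Controller Synthesis}\label{sec:design}
By Theorem~\ref{th:hom}, Problem~1 is solvable if $\bar\gamma_j>V_{G,I}(c_j)$ for every $j$. It is unsolvable if $\bar\gamma_j<V_{G,I}(c_j)$ for some $j$.

\subsection{Design procedure}
\begin{enumerate}
\item Choose any $L$ and $K_x$ that make $A_L$ and $A+B_uK_x$ Hurwitz.
\item For each target, minimize \eqref{eq:J} over $k,\ell\in\mathcal P_N$ with $\ell(0)=c_f$. This is a finite-dimensional convex problem.
\item Increase $N$ until every value is below its tolerance, and implement \eqref{eq:controller}.
\end{enumerate}
By Lemma~\ref{lem:dual}, the values decrease to $V_{G,I}(c_j)$ for every choice made in the first step. The procedure thus terminates whenever all tolerances exceed these limits. The gains $K_x$ and $K_\eta$ do not affect the estimation error, so they remain available for compensation. With full actuation, the compensation can be made optimal as well.

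\begin{corollary}\label{cor:comp}
In Theorem~\ref{th:hom}, let $B_u$ have full row rank and let $c=(c_x,0)\ne0$. Define the regulation error by \eqref{eq:risk} with the class $\mathcal F_2$ and with $\langle(c_x^Tx(T))^2\rangle$ in place of the estimation error. Its infimum over homodyne controllers is $V_{G,I}(c)$, and it is approached by controllers \eqref{eq:controller} with Hurwitz closed loop.
\end{corollary}
\emph{Proof}: The lower bound is Theorem~\ref{th:hom}(b) with the estimate zero. Conversely, take a nearly optimal kernel and choose a matrix $\Gamma$ so that $\hat x=\bar x+\Gamma\eta$ satisfies $c_x^T\hat x=\hat\zeta_c$. For any $\lambda>0$, the gains can be chosen so that $A+B_uK_x=-\lambda I$ and $d\hat x=-\lambda\hat x\,dt+L'd\nu$. The matrix $L'$ and the process $\nu$ do not depend on $\lambda$. Hence the limiting worst-case mean square of $\hat x$ is $O(1/\lambda)$, while the estimation error is unchanged. \hfill$\blacksquare$

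\subsection{An illustrative example}
Consider a cavity with two equal mirrors, one monitored and one driven by the control:
\begin{align*}
dx&=-x\,dt-dw_1-dw_2-u\,dt+[1\ \ 0]^Tf\,dt,\\
dy&=x\,dt+dw_1 .
\end{align*}
Take $\Pi=I$ and $\zeta_c=f$, and suppose $6\beta\le\alpha^3$. Let $\tau=(6/\beta^2)^{1/3}$ and $\phi(t)=\beta(t+\tau)_+$. The triple with $\chi=0$ and $g=(0,0,\phi,0)$ is hidden for every $G$, with $\|g\|_2^2=2$ and $|\phi|_*=1$. By Theorems~\ref{th:hom} and~\ref{th:quantum}, every homodyne controller and every quantum controller with vacuum inputs has
\[
R_2\ge(4\beta^2/3)^{1/3}>1.1\,\beta^{2/3}.
\]

Now take $G=[1\ \ 0]$ and the second-order controller
\[
\hat f=\frac{a^2}{(s+a)^2}\big[(s+1)\dot y_m+u_1\big],\qquad u=[\hat f\ \ 0]^T .
\]
Apart from transients, the bracket equals $f-\dot w_{2,q}+s\dot w_{1,q}$, which does not depend on $u$. The closed-loop poles are therefore $-1$ and $-a$. The noise variance of $\hat f$ is $(a+a^3)/4$, and its root mean square lag error is at most $2\beta/a$. Choosing $a=(32\beta^2)^{1/3}$ gives
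\[
R_2\le\tfrac38(32\beta^2)^{1/3}+8\beta^2<1.191\,\beta^{2/3}+8\beta^2 .
\]
For $\alpha=1$ and $\beta=10^{-3}$, the optimal error thus lies between $0.011$ and $0.012$. Since $\kappa_{G,I}\le1$ for every $G$, inequality \eqref{eq:floor} shows that \eqref{eq:WD} cannot certify less than $8/3$.

\begin{remark}
In the example of \cite{WD} as printed, $B_u^{-1}B_f=[-1/2\ \ 1]^T$ and the control field does not feed through to $y$. Hence $\kappa_{G,I}\le5/4$. The fault used there requires $\alpha\ge0.9$, so \eqref{eq:floor} gives $\Tr(Y_2)>2$. The value $0.001$ reported there is therefore incompatible with \eqref{eq:WD}.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
Under mean square fault bounds, we have found the least worst-case estimation error of homodyne controllers for stabilizable and detectable linear quantum systems, together with a convex procedure that approaches it. For fault estimation by sampled quantum controllers, the corresponding lower bound is approached up to a factor of two, and this factor is optimal. Under sure fault bounds, the nonlinear optimum has been located only within the constants $4/5$ and $3/7$, which we do not claim to be sharp. The construction of Theorem~\ref{th:quantum}(b) does not cover plant observables, and we have not bounded the controller order needed for a given accuracy.

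\end{document}
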